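# Short Proofs for Learning in Multi-Follower Bayesian Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online Bayesian Stackelberg game, a leader with $L$ actions commits to a mixed strategy in each of $T$ rounds. It faces $n$ followers, each with $A$ actions and one of $K$ types, and the type distribution is unknown. Personnat, Lin, Hossain and Parkes showed that, when types are observed, the regret is $\widetilde O(\sqrt{\min\{L,K^n\}T})$ in general and $\widetilde\Theta(\sqrt{\min\{L,nK\}T})$ for independent types. They also gave two bounds for the case where only actions are observed. We give short, self-contained proofs of all of these bounds. The upper bounds need only Hoeffding's inequality on a finite set of strategies and one Cauchy–Schwarz estimate for product distributions. The same estimate proves the lower bound on a single explicit game, with no reductions. Under action feedback, one algorithm attains both rates and slightly improves each.

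## 1 Introduction

A Stackelberg game describes a leader who announces a strategy and followers who react to it. When the followers have private types, the best announcement depends on the type distribution (Conitzer & Sandholm, 2006). A leader who does not know this distribution has to learn it while playing.

With many followers, this looks hard. There are $K^n$ type profiles, and the leader's payoff can jump whenever one follower changes action. Personnat et al. (2025), abbreviated PLHP below, showed that the regret under type feedback nevertheless grows at most logarithmically in $n$ for fixed $L$. Their main result is this upper bound, a nearly matching lower bound, and corresponding upper bounds for action feedback.

**Our Contributions:** We reprove these results by shorter arguments, listed in Table 1. No lemma of PLHP is used, and no theorem on pseudo-dimension, distribution learning or bandits is quoted. The proofs differ from the original ones in three ways.

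- **Type-feedback upper bounds.** PLHP count best-response regions, apply a pseudo-dimension bound in each, and enumerate them by graph search and linear programming. They quote separate results on total variation and Hellinger distance. We use two finite sets of strategies and one $\chi^2$ inequality.
- **Lower bound.** PLHP quote a lower bound for distribution learning and reduce that problem to a one-follower game. They then simulate $n$ followers from stored samples and control the event that the samples run out. We write down an $n$-follower game and apply the $\chi^2$ inequality to it. This is the largest simplification.
- **Action feedback.** PLHP use two algorithms. One needs a lifted linear program, a Carathéodory decomposition and the OFUL regret theorem. The other runs UCB over regions. We use one elimination algorithm and analyze it from scratch.

**Table 1:** Expected regret bounds. Our type-feedback upper bounds apply to the algorithms of PLHP. Our action-feedback bound is for a different algorithm.

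| Setting | PLHP | This paper |
|---|---|---|
| Type feedback, general types | $O(\sqrt{\min\{L\log(nKAT),K^n\}T})$ | Same, and $T$ can be removed from the logarithm |
| Type feedback, independent types | $O(\sqrt{\min\{L\log(nKAT),nK\}T})$ | Same, and $T$ can be removed from the logarithm |
| Lower bound | $\Omega(\sqrt{\min\{L,nK\}T})$ | Same, already for $A=2$ and any tie-breaking |
| Action feedback | $O(\min\{\sqrt{(nKA^2)^LLT\log T},\,K^n\sqrt T\log T\})$ | $O(\min\{\sqrt{(nKA^2)^{L-1}},\,K^n\}\sqrt{T\log T})$ |

**Related Works:** The tools we use are known, and our contribution is the shorter route through them. Restricting the leader to extreme points of best-response regions goes back to Balcan et al. (2015). The closest version is Lemma 1 of Chen et al. (2026), for security games with several attackers and additive payoffs. Our Lemma 3.1 is the same argument and count in the present model. The sign-vector count in Lemma 3.2 is classical (Matoušek, 2002, Chapter 6), and Xu (2020) uses hyperplane arrangements for persuasion with many receivers.

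Guo et al. (2021) analyze the product of empirical marginals and prove a hypercube lower bound for abstract learning problems on product distributions. Acharya et al. (2015) use the product formula for $\chi^2$ to learn such distributions. Our lower bound follows the method of Assouad (1983), with paired perturbations as in Paninski (2008). It keeps two ideas from PLHP: leader actions paired with types, and a default type that does nothing.

Bernasconi et al. (2023) make the bandit problem linear by representing a strategy through its payoffs against all type profiles. Balcan et al. (2025) and Chen et al. (2026) combine this representation with extreme points and a linear bandit algorithm, as we do. Our algorithm is phased elimination (Lattimore & Szepesvári, 2020, Chapter 22) with the volumetric spanners of Hazan & Karnin (2016). The determinant argument for Lemma 5.1 appears in Mikhalev & Oseledets (2018) and Bhaskara et al. (2023).

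## 2 Model

**Multi-Follower Bayesian Stackelberg Game:** The leader chooses $x$ from the simplex $\Delta$ of distributions on $[L]$. Follower $i\in[n]$ has a type $\theta_i\in[K]$ and chooses an action $a_i\in[A]$. The utilities $u(\ell,\boldsymbol a)$ of the leader and $v_i(\ell,a_i,\theta_i)$ of follower $i$ lie in $[0,1]$. They are known to the leader and are extended linearly from $\ell\in[L]$ to $x\in\Delta$. We take $L,A,T\ge2$, since the other cases are trivial.

**Definition 2.1 (Best Responses).** Let $B(x,\boldsymbol\theta)=\prod_i\arg\max_a v_i(x,a,\theta_i)$. Ties are resolved in the leader's favor: the followers play a profile $\mathrm{br}(\boldsymbol\theta,x)\in B(x,\boldsymbol\theta)$ that maximizes $u(x,\cdot)$. The leader's payoff is
$$f(x,\boldsymbol\theta)=\max_{\boldsymbol a\in B(x,\boldsymbol\theta)}u(x,\boldsymbol a).$$

For a distribution $P$ on $[K]^n$, write $U_P(x)=\mathbb E_{\boldsymbol\theta\sim P}f(x,\boldsymbol\theta)$.

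**Online Learning Model:** In round $t$ the leader picks $x^t$, and a fresh profile $\boldsymbol\theta^t$ is drawn from an unknown distribution $\mathcal D$. Types are called *independent* if $\mathcal D=\prod_i\mathcal D_i$. The leader then sees $\boldsymbol\theta^t$ under *type feedback*, or $\mathrm{br}(\boldsymbol\theta^t,x^t)$ under *action feedback*. Either observation determines the payoff $f(x^t,\boldsymbol\theta^t)$.

**Definition 2.2 (Regret).** With $U=U_{\mathcal D}$ and $U^*=\max_{x\in\Delta}U(x)$, let $\mathrm{Reg}(T)=\sum_{t=1}^T\big(U^*-U(x^t)\big)$.

We quote Hoeffding's inequality in two standard forms (Boucheron et al., 2013, Sections 2.5 and 2.6). If $Y$ is a sum of independent variables with ranges of lengths $b_j$, then
$$\Pr\big(|Y-\mathbb EY|>\delta\big)\le2\exp\Big(-2\delta^2\Big/\sum\nolimits_j b_j^2\Big).\tag{1}$$
If each of $Y_1,\dots,Y_N$ is an average of $t$ independent $[0,1]$-valued variables, then
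$$\mathbb E\max_j|Y_j-\mathbb EY_j|\le\sqrt{\log(2N)/(2t)}.\tag{2}$$

## 3 Finitely Many Strategies: A Geometric View

Best responses are determined by the signs of the $m=nK\binom A2$ linear functions
$$h(x)=v_i(x,a,k)-v_i(x,a',k),\qquad i\in[n],\ k\in[K],\ a<a'.$$
We call these functions *comparisons*. They give two finite sets of strategies, neither of which depends on $\mathcal D$. The proofs are in Appendix A.

Let $V$ consist of the points of $\Delta$ that are the unique solution of $\sum_\ell x(\ell)=1$ together with some $L-1$ equations of the form $h(x)=0$ or $x(\ell)=0$. This set is enough for optimization.

**Lemma 3.1.** *We have $|V|\le(nKA^2)^{L-1}$. For every distribution $P$, some point of $V$ maximizes $U_P$ over $\Delta$.*

The second set approximates every strategy. We need it only because the algorithm of PLHP may choose an empirical maximizer outside $V$.

**Lemma 3.2.** *There is a set $S\subseteq\Delta$ with $|S|\le(nKA^2+2L^2T)^{L-1}$ such that every $x\in\Delta$ has a $y\in S$ with $|f(x,\boldsymbol\theta)-f(y,\boldsymbol\theta)|\le1/T$ for all $\boldsymbol\theta$.*

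## 4 Type Feedback

### 4.1 Learning Algorithms and Upper Bounds

One inequality serves both the upper bounds and the lower bound. For distributions on a finite set with $\operatorname{supp}P\subseteq\operatorname{supp}Q$, let $\chi^2(P\|Q)=\sum_{z\in\operatorname{supp}Q}(P(z)-Q(z))^2/Q(z)$.

**Lemma 4.1.**

*(a) If $P=\prod_iP_i$ and $Q=\prod_iQ_i$, with $\operatorname{supp}P_i\subseteq\operatorname{supp}Q_i$, then*
$$\|P-Q\|_1^2\le\prod\nolimits_i\big(1+\chi^2(P_i\|Q_i)\big)-1.$$

*(b) Let $\mathcal D$ be a product distribution on $[K]^n$, and let $\hat{\mathcal D}$ be the product of the empirical marginals of $t$ samples. Then $\mathbb E\|\hat{\mathcal D}-\mathcal D\|_1\le2\sqrt{nK/t}$.*

**General Type Distributions:** The first algorithm of PLHP optimizes against the profiles seen so far.

> **Algorithm 1.** Choose $x^1$ arbitrarily. After round $t$, let $\hat{\mathcal D}^t$ be the empirical distribution of $\boldsymbol\theta^1,\dots,\boldsymbol\theta^t$. Play any $x^{t+1}\in\arg\max_{x\in\Delta}U_{\hat{\mathcal D}^t}(x)$.

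Running times below count one evaluation of $\mathrm{br}$ as one step. Section 6 explains why this gives up nothing relative to PLHP.

**Theorem 4.1.** *Algorithm 1 has expected regret $O\big(\sqrt{\min\{L\log(nKAT),K^n\}\,T}\big)$. If the maximizer is taken from $V$, it runs in $\mathrm{poly}((nKA)^LLT)$ time, and $\log(nKAT)$ improves to $\log(nKA)$.*

The first term in the minimum comes from applying (2) to $S$ or $V$. The second comes from Lemma 4.1(b), with the whole profile treated as one coordinate.

**Independent Type Distributions:** The second algorithm of PLHP changes only the estimate.

> **Algorithm 2.** Run Algorithm 1 with $\hat{\mathcal D}^t$ equal to the product of the $n$ empirical marginals.

**Theorem 4.2.** *For independent types, Algorithm 2 has expected regret $O(\sqrt{nKT})$. It can be run in $\mathrm{poly}((nKA)^LLTK^n)$ time.*

Appendices B.1 and B.2 prove these statements. The leader knows the parameters, so it can run whichever algorithm has the smaller bound.

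**Corollary 4.1.** *For independent types, expected regret $O\big(\sqrt{\min\{L\log(nKA),nK\}\,T}\big)$ is achievable.*

### 4.2 Lower Bound

There is nothing to learn when $K=1$, and regret never exceeds $T$. The lower bound therefore concerns $K\ge2$ and $T\ge\min\{L,nK\}$, conditions that PLHP leave implicit.

**Theorem 4.3.** *Let $n\ge1$, $L,K,A\ge2$ and $T\ge\min\{L,nK\}$. There are utilities, with $u(\ell,\boldsymbol a)$ independent of $\ell$, for which every type-feedback algorithm has*
$$\mathbb E[\mathrm{Reg}(T)]\ge\tfrac1{212}\sqrt{\min\{L,nK\}\,T}$$
*on some distribution with independent types. This holds under any tie-breaking rule.*

The game has $c=\Theta(\min\{L,nK\})$ pairs of special types, spread over the followers. The leader can induce at most one type from each pair to accept, and earns $1$ if anyone accepts. Choosing the rarer type of a pair costs order $1/\sqrt{cT}$ per round, and $T$ samples do not reliably reveal which type is rarer. Appendix B.3 gives the proof. Since actions can be computed from types, the bound also applies to action feedback.

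## 5 Action Feedback

Let $\phi(x)=(f(x,\boldsymbol\theta))_{\boldsymbol\theta}\in[0,1]^{K^n}$, so that $U(x)=\langle\phi(x),\mathcal D\rangle$. The span of $\phi(V)$ has dimension at most
$$d=\min\{K^n,|V|\}.$$
The next lemma lets the leader estimate all of these strategies by playing only $2d$ of them.

**Lemma 5.1.** *Let $Z$ be a nonempty finite set of vectors whose span has dimension at most $d$. There are $z_1,\dots,z_{2d}\in Z$, not necessarily distinct, such that every $z\in Z$ can be written as $\sum_j\alpha_jz_j$ with $\sum_j\alpha_j^2\le1$.*

> **Algorithm 3.** Form $X_0\subseteq V$ by keeping one strategy for each value of the coordinatewise rounding $\lfloor T\phi(x)\rfloor$. Set $N=|X_0|$ and $\beta=\sqrt{\log(2NT)}$. For phases $r=0,1,\dots$, until $T$ rounds have passed:
>
> 1. Choose $y_1,\dots,y_{2d}\in X_r$ such that each $x\in X_r$ has $\phi(x)=\sum_j\alpha_j(x)\phi(y_j)$ with $\sum_j\alpha_j(x)^2\le1$.
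> 2. For each $j$, play $y_j$ for $4^r$ rounds and record the average payoff $\bar u_j$.
> 3. Set $\hat U(x)=\sum_j\alpha_j(x)\bar u_j$ and $X_{r+1}=\{x\in X_r:\hat U(x)\ge\max_{X_r}\hat U-2\beta2^{-r}\}$.

**Theorem 5.1.** *Algorithm 3 has expected regret $O\big(\min\{\sqrt{(nKA^2)^{L-1}},\,K^n\}\sqrt{T\log T}\big)$.*

The proof in Appendix C gives regret $O(\sqrt{dT\log(2NT)})$, and the two terms come from two ways of bounding $d$ and $N$. This implies the rates in Theorems 5.1 and 5.2 of PLHP. As in those theorems, no running time is asserted.

## 6 Discussion

**Ties in the Lower Bound:** In the one-follower instance of PLHP, the uniform strategy makes every type indifferent. Their analysis resolves these ties by a fixed rule. Resolving them in the leader's favor would give that strategy payoff $1$, and hence zero regret. Our game requires a strict margin before a type accepts, so the tie-breaking rule plays no role.

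**Ties in the Running Time:** If at most $L-1$ comparisons vanish at any one strategy, then $|B(x,\boldsymbol\theta)|\le2^{L-1}$. Evaluating $\mathrm{br}$ by exhaustive search then stays within the stated running times. In general, distinct profiles in $B(x,\boldsymbol\theta)$ extend to distinct best-response maps that are feasible at $x$. The implementation of PLHP lists all such maps, so an evaluation costs no more than that listing.

Some convention is needed for degenerate games. If every follower is always indifferent, optimizing amounts to searching an arbitrary table with $LA^n$ entries (compare Xu, 2020).

## A Appendix for Section 3

### A.1 Proof of Lemma 3.1

Counting the choices of equations gives
$$|V|\le\binom{m+L}{L-1}=\prod_{j=1}^{L-1}\frac{m+1+j}{j}\le(m+2)^{L-1}\le(nKA^2)^{L-1}.$$

Fix $x\in\Delta$, and let $R$ be the set of $y\in\Delta$ at which every best response to $x$ remains a best response. This polytope contains $x$ and is cut out of $\Delta$ by weak inequalities on comparisons, so its vertices lie in $V$.

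The linear function $y\mapsto\mathbb E_{\boldsymbol\theta\sim P}\,u(y,\mathrm{br}(\boldsymbol\theta,x))$ equals $U_P$ at $x$ and is at most $U_P$ on $R$. It attains its maximum over $R$ at a vertex $y$, and so $U_P(y)\ge U_P(x)$. ∎

### A.2 Proof of Lemma 3.2

Add to the comparisons the $L^2T$ functions $x(\ell)-j/(LT)$, for $\ell\in[L]$ and $j\in[LT]$. Let $S$ contain one strategy for each vector of signs in $\{-,0,+\}$ that this collection takes on $\Delta$.

Strategies $x,y$ with the same signs have the same best-response sets, and they differ by at most $1/(LT)$ in each coordinate. Thus $|u(x,\boldsymbol a)-u(y,\boldsymbol a)|\le1/T$ for every $\boldsymbol a$, which gives $|f(x,\boldsymbol\theta)-f(y,\boldsymbol\theta)|\le1/T$.

To bound $|S|$, let $g(j,k)$ be the largest number of sign vectors of $j$ affine functions on $\mathbb R^k$. Each sign class of the first $j-1$ functions is convex. The last function can split a class only if it is nonconstant and its zero hyperplane meets the class, and it creates at most three parts. Hence
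$$g(j,k)\le g(j-1,k)+2g(j-1,k-1).$$
Starting from $g(0,k)=g(j,0)=1$, induction gives $g(j,k)\le(2j+1)^k$. Take $j=m+L^2T$ and $k=L-1$, and use $2m+1\le nKA^2$. ∎

## B Appendix for Section 4

### B.1 Proof of Lemma 4.1

(a) By Cauchy–Schwarz, $\|P-Q\|_1^2\le\chi^2(P\|Q)$. The quantity $1+\chi^2(P\|Q)=\sum_zP(z)^2/Q(z)$ factors over the coordinates.

(b) The empirical frequency $\hat{\mathcal D}_i(k)$ has mean $\mathcal D_i(k)$ and variance at most $\mathcal D_i(k)/t$. So $\mathbb E\chi^2(\hat{\mathcal D}_i\|\mathcal D_i)\le K/t$. The empirical marginals are independent, and (a) gives
$$\mathbb E\|\hat{\mathcal D}-\mathcal D\|_1^2\le(1+K/t)^n-1\le e^{nK/t}-1.$$
For $t\ge nK$ this is at most $2nK/t$, and Jensen's inequality finishes the proof. For $t<nK$, use $\|\hat{\mathcal D}-\mathcal D\|_1\le2$. ∎

### B.2 Proof of Theorems 4.1 and 4.2

**Regret Analysis:** Write $\hat U_t=U_{\hat{\mathcal D}^t}$, and let $x^*\in V$ maximize $U$. Since $\hat U_t(x^{t+1})\ge\hat U_t(x^*)$,
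$$U^*-U(x^{t+1})\le|\hat U_t(x^*)-U(x^*)|+|\hat U_t(x^{t+1})-U(x^{t+1})|.\tag{3}$$
We sum (3) using $\sum_{t<T}t^{-1/2}\le2\sqrt T$, and add $1$ for the first round.

For Algorithm 1, Lemma 3.2 bounds each term on the right by $\max_S|\hat U_t-U|+2/T$. By (2),
$$\mathbb E[\mathrm{Reg}(T)]\le5+\sqrt{8T\log(2|S|)}.$$
This is $O(\sqrt{LT\log(nKAT)})$ when $L\le T$. When $L>T$, the same bound follows from $\mathrm{Reg}(T)\le T$.

If $x^{t+1}\in V$, each term is at most $\max_V|\hat U_t-U|$. The expected regret is then at most $1+\sqrt{8T\log(2|V|)}=O(\sqrt{LT\log(nKA)})$.

Each term in (3) is also at most $\|\hat{\mathcal D}^t-\mathcal D\|_1$. For Algorithm 2, Lemma 4.1(b) therefore bounds the expected regret by $1+8\sqrt{nKT}$. For Algorithm 1, the same lemma with one coordinate taking $K^n$ values gives $1+8\sqrt{K^nT}$.

**Runtime Analysis:** List $V$ by solving at most $(nKA^2)^{L-1}$ linear systems in $L$ unknowns. By Lemma 3.1, each round only requires comparing the values of $\hat U_t$ on $V$. Each value is a sum of at most $T$ terms for Algorithm 1, and at most $K^n$ terms for Algorithm 2. ∎

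### B.3 Proof of Theorem 4.3

Set
$$c=\max\Big\{1,\Big\lfloor\frac{\min\{L,nK\}}4\Big\rfloor\Big\},\qquad\varepsilon=\frac15\sqrt{\frac cT},\qquad p_\pm=\frac{1\pm\varepsilon}{2c}.$$
Then $c\ge\min\{L,nK\}/7$, $2c\le L$ and $\varepsilon\le1/5$.

**The Game:** Give $2c$ of the leader's actions the labels $\pm1,\dots,\pm c$. Attach the same labels to $2c$ distinct follower–type pairs, as follows.

- *Case 1: $K\ge3$ or $c=1$.* The labels $+j$ and $-j$ go to the same follower. If $K\ge3$, each follower can hold $\lfloor(K-1)/2\rfloor\ge K/4$ pairs while keeping an unlabeled type, and we give it at most that many.
- *Case 2: $K=2$ and $c\ge2$.* Here $2c\le n$, and each follower receives at most one label.

For $\sigma\in\{\pm1\}^c$, define a product distribution $\mathcal D_\sigma$. The type labeled $\sigma_jj$ has probability $p_+$, and the type labeled $-\sigma_jj$ has probability $p_-$. These $2c$ numbers sum to $1$, so no follower is assigned more than $1$. Each follower puts any remaining probability on a fixed unlabeled type. A follower lacks such a type only if $c=1$ and $K=2$, and then nothing remains.

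Call one follower action *accept*. Accepting gives a type labeled $\lambda$ the utility
$$\tfrac12\big(1+\mathbf 1[\ell=\lambda]-\mathbf 1[\ell=-\lambda]\big),$$
and it gives unlabeled types $0$. Every other action gives $\frac12+\frac1{4c}$. Thus unlabeled types never accept. Type $\lambda$ accepts if $x(\lambda)-x(-\lambda)\ge1/c$, and declines if $x(\lambda)\le x(-\lambda)$, both by strict preference. The leader receives $1$ if some follower accepts and $0$ otherwise.

**Step 1: Each wrong sign is costly.** For $s\in\{\pm1\}^c$, let $F_\sigma(s)$ be the probability under $\mathcal D_\sigma$ that none of the types labeled $s_jj$, $j\in[c]$, is realized. Then
$$F_\sigma(s)=\prod\nolimits_i(1-q_i),$$
where $q_i$ is the total probability of those types that belong to follower $i$. Since $\sum_iq_i\le cp_+\le3/4$, every subproduct is at least $1/4$.

Suppose $s_j\ne\sigma_j$, and flip $s_j$. In Case 1, one factor falls by $p_+-p_-=\varepsilon/c$. In Case 2, the product of two factors falls from $1-p_-$ to $1-p_+$, again by $\varepsilon/c$. The other factors do not change, so $F_\sigma$ falls by at least $\varepsilon/(4c)$.

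Given a strategy $x$, put $s_j(x)=+1$ if $x(j)\ge x(-j)$, and $s_j(x)=-1$ otherwise. Only the types labeled $s_j(x)j$ can accept, so $U(x)\le1-F_\sigma(s(x))$. The uniform strategy on the $c$ actions $\sigma_jj$ earns $1-F_\sigma(\sigma)$. Correcting the signs one at a time gives
$$U^*-U(x)\ge\frac{\varepsilon}{4c}\,\big|\{j:s_j(x)\ne\sigma_j\}\big|.\tag{4}$$

**Step 2: Each sign is often wrong.** Draw $\sigma$ uniformly. We bound the regret averaged over $\sigma$, so we may fix the algorithm's random choices.

Let $\sigma'$ be $\sigma$ with coordinate $j$ flipped. At most four marginal probabilities differ between $\mathcal D_\sigma$ and $\mathcal D_{\sigma'}$: those of the labels $\pm j$ and, in Case 2, those of two unlabeled types. Each changes by $\varepsilon/c$ and is at least $1/(4c)$ under both distributions. The $\chi^2$ divergences of the $n$ marginals therefore sum to at most $4(\varepsilon/c)^2\cdot4c=16\varepsilon^2/c$.

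By Lemma 4.1(a), the laws of the whole sequence $(\boldsymbol\theta^1,\dots,\boldsymbol\theta^T)$ satisfy
$$\big\|\mathcal D_\sigma^{\otimes T}-\mathcal D_{\sigma'}^{\otimes T}\big\|_1^2\le e^{16T\varepsilon^2/c}-1=e^{16/25}-1<1.$$
So the probabilities of any event under these two laws differ by at most $1/2$. In particular, for every $t$,
$$\Pr\nolimits_\sigma\big(s_j(x^t)\ne\sigma_j\big)+\Pr\nolimits_{\sigma'}\big(s_j(x^t)\ne\sigma'_j\big)\ge\tfrac12.$$

Averaged over $\sigma$, each sign is thus wrong with probability at least $1/4$ in every round. By (4), the average expected regret is at least
$$T\cdot\frac{\varepsilon}{4c}\cdot\frac c4=\frac{\sqrt{cT}}{80}\ge\frac{\sqrt{\min\{L,nK\}\,T}}{212}.$$
Some $\sigma$ attains at least this average. ∎

## C Appendix for Section 5

### C.1 Proof of Lemma 5.1

A shorter list can be padded using zero coefficients, so we may assume that $Z$ spans $\mathbb R^d$. Choose $z_1,\dots,z_{2d}\in Z$ to maximize the determinant of $G=\sum_{j=1}^{2d}z_jz_j^\top$. This maximum is positive.

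Fix $z_0\in Z$ and let $H=G+z_0z_0^\top$. By maximality, $\det(H-z_jz_j^\top)\le\det G$ for $j=0,\dots,2d$. We sum these inequalities, using $\det(H-zz^\top)=(1-z^\top H^{-1}z)\det H$ and $\sum_{j=0}^{2d}z_j^\top H^{-1}z_j=\operatorname{tr}(H^{-1}H)=d$. This gives
$$(2d+1)\det G\ge(d+1)\det H=(d+1)\big(1+z_0^\top G^{-1}z_0\big)\det G.$$
Hence $z_0^\top G^{-1}z_0\le1$. The coefficients $\alpha_j=z_j^\top G^{-1}z_0$, for $j\in[2d]$, satisfy $\sum_j\alpha_jz_j=z_0$ and $\sum_j\alpha_j^2=z_0^\top G^{-1}z_0\le1$. ∎

### C.2 Proof of Theorem 5.1

We first show that
$$\mathbb E[\mathrm{Reg}(T)]\le2+46\beta\sqrt{dT}.\tag{5}$$
This is trivial if $d>T$, so assume $d\le T$. Let $x^\circ$ maximize $U$ on $X_0$. By Lemma 3.1 and the rounding, $U(x^\circ)\ge U^*-1/T$. Comparing with $x^\circ$ therefore loses at most $1$ in total.

Condition on the history before phase $r$, and fix $x\in X_r$. The estimate $\hat U(x)$ has mean $\sum_j\alpha_j(x)\langle\phi(y_j),\mathcal D\rangle=U(x)$. It is a sum of independent terms whose squared range lengths total at most $4^{-r}$. By (1),
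$$\Pr\big(|\hat U(x)-U(x)|>\beta2^{-r}\big)\le2e^{-2\beta^2}\le\frac1{NT^2}.$$
There are at most $N$ strategies and $T$ phases. So, with probability at least $1-1/T$, every estimate in every completed phase $r$ is accurate to within $\beta2^{-r}$. The complementary event adds at most $1$ to the expected regret.

When all estimates are accurate, $x^\circ$ is never eliminated, and every survivor of phase $r$ has value at least $U(x^\circ)-4\beta2^{-r}$. Thus every $x\in X_r$ has $U(x^\circ)-U(x)\le8\beta2^{-r}$. This also holds for $r=0$, since $8\beta\ge1$. Phase $r$ lasts at most $2d\cdot4^r$ rounds, so it costs at most $16d\beta2^r$.

The last phase $r^*$ satisfies $4^{r^*}\le2T/d$, because either $r^*=0$ or phase $r^*-1$ was completed. The phases together cost at most $32d\beta2^{r^*}\le46\beta\sqrt{dT}$. This proves (5).

Both rates now follow.

- We have $d\le K^n$ and $N\le(T+1)^{K^n}$. Then $\beta^2=O(K^n\log T)$, and (5) is $O(K^n\sqrt{T\log T})$.
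- We also have $d,N\le|V|$. If $|V|\le T$, then $\beta^2=O(\log T)$, and (5) is $O(\sqrt{|V|T\log T})$. If $|V|>T$, the same bound follows from $\mathrm{Reg}(T)\le T$. Finally, $|V|\le(nKA^2)^{L-1}$ by Lemma 3.1. ∎
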